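# Commitment and Information in a Large Reverse War of Attrition

Claude

*Autonomous unpublished manuscript*

## Abstract

In the reverse war of attrition (RWoA) of Stańczak and Struski, waiting earns a rent, uses up a buffer, and exposes a player to a penalty when a rival moves. Their solution is for two identical players who commit to dates. We study one market with many players and unequal buffers, and ask whether commitment and information matter. We assume no discounting, a penalty that strictly decreases in the buffer, a rent per unit of buffer that does not fall as rivals move, and a lower bound on initial buffers. Suppose players take frequent turns in a known order, and each player's moves are publicly reported with any lag or independent noise, or not at all. Then, as the market grows, all sequential equilibria approach one explicit deterministic adjustment path. For Bertrand pricing with identical inventories we also allow arbitrary private signals, communication, and mediators. With a penalty linear in inventory, all approximate Nash equilibria of all these games approach that path if and only if the penalty slope is at most $3\sqrt3$ times the unit margin. Above this threshold, a mediator can raise profits by making the aggregate path random.

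## 1. Introduction

Does gradual adjustment survive when firms can watch one another and change their plans? Stańczak and Struski (2026) explain delay by a productive buffer. A retailer keeps its old price while cheap inventory lasts, but it does not want to be caught with nearly empty shelves when a competitor reprices. Their game has two identical players and a unique symmetric equilibrium, in which adjustment is delayed and staggered.

Each of their players commits to a date at the outset, and the authors point out that their equilibrium need not be subgame perfect when plans can be revised freely. Their deterministic aggregate path comes from independent copies of the bilateral market, so it has no effect on anyone's buffer. Both restrictions matter for a theory of price adjustment. An observer can measure inventories and margins, but seldom knows how far ahead firms commit or what they learn about each other.

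We place $N$ players in one market. Their initial buffers may differ, and rents, penalties, and depletion depend on the share still waiting. Payoffs are undiscounted. The penalty strictly decreases in the buffer, and rivals' moves do not lower the rent per unit of buffer. A mass condition ensures that adjustment need not begin with a jump.

Our first result is that commitment is irrelevant in a large market (Theorem 1). Players take frequent turns in a publicly known order. Each player's moves may be publicly reported at once, late, with independent noise, or never. The first case is the game without commitment, and the last is the committed-date game. In every sequential equilibrium of every such game, the waiting share stays close to a path given by a one-line recursion in the buffers. The error vanishes at a polynomial rate, uniformly over buffer profiles and reporting rules. No symmetry or Markov restriction is imposed.

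This does not follow from a law of large numbers. Reports can name individuals, so one deviation may change the behavior of the whole market. We rule out such threats with a buffer index, which measures how long a player could afford to wait if all rivals with smaller buffers were its equals. An induction from the largest buffer downward shows that nobody moves while this index is appreciably positive. An averaging argument shows that the market cannot pause while it is appreciably negative.

Our second result drops every restriction on information, in the Bertrand application with identical inventories (Theorem 2). Let $m$ be the unit margin, $\mathcal L$ the penalty, and $b(s)$ the inventory left on the path when a share $s$ is still waiting. The relevant inequality is
$$|\mathcal L'(b(s))|\,s(1-s^2)<2m .$$
If it holds for almost every $s$, no private monitoring, communication, or mediation changes the limiting path, even in Nash equilibrium. If it is strictly reversed anywhere, a mediator can sustain a random path with higher profits in approximate sequential equilibrium. For the linear penalty of Stańczak and Struski, the critical slope is $3\sqrt3\,m$.

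Section 2 discusses related work and Section 3 sets up the game. Section 4 bounds early moves and late waiting. Section 5 derives the aggregate path. Section 6 treats private information in the pricing application, and Section 7 concludes.

## 2. Related Work

### 2.1 Commitment in Timing Games

Reinganum (1981) and Fudenberg and Tirole (1985) show that precommitment and immediate observation give different outcomes in a duopoly. Argenziano and Schmidt-Dengler (2014) solve $N$-player preemption with observed moves. Our recursion adapts the rent-equalization idea of the latter two papers by adding a cap for buffer exhaustion. Park and Smith (2008) and Anderson, Smith, and Park (2017) take moves to be unobserved and payoffs to depend on date and rank. Christensen and Oliú (2026) construct families of equilibria for multiplayer preemption on a diffusion. These papers study particular information structures. Our concern is a prediction that holds across them.

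### 2.2 Large Games

Fudenberg and Levine (1988) compare open-loop and closed-loop equilibria with many players and identify the difficulty created by reactions to one individual. The usual remedy is noise that hides individuals (Fudenberg, Levine, and Pesendorfer, 1998; Lacker, 2020). We require none. Carmona, Delarue, and Lacker (2017) and Nutz, San Martín, and Tan (2020) relate finite stopping games to mean field limits for a given information structure. Kalai (2004) shows that equilibria of large games with continuous payoffs survive changes of the extensive form. We ask whether such changes create new outcomes.

With committed dates, RWoA resembles an all-pay contest with spillovers, a class studied by Betto and Thomas (2024). The closest precedent for Theorem 1 is Olszewski and Siegel (2016), who approximate all equilibria of large static contests by one assortative allocation. Here players may observe and answer one another's moves, and payoffs depend on the whole path.

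### 2.3 Mediation

Section 6 uses the mediators of Forges (1986) and Myerson (1986); see also Makris and Renou (2023). Pavlov (2023) shows that pre-play communication leaves payoffs unchanged in some all-pay auctions and can raise them in others. Abreu and Brunnermeier (2003) show that uncertainty about one's place in a queue can sustain delay. We claim neither idea. Theorem 2 identifies when they have force in RWoA, allowing information to arrive during play.

## 3. The Reverse War of Attrition with Many Players

### 3.1 Buffers, Flows, and Penalties

Player $i\in\{1,\dots,N\}$, with $N\ge2$, has initial buffer $B_i\in(0,1]$ and moves once. Let $A$ be the set of waiting players and $s=|A|/N$. Their buffers are depleted at rate $q(s)$. The *buffer clock* is
$$z(t)=\int_0^t q(s(u))\,du,$$
so a waiting player has $b_i=(B_i-z)^+$ left. We call $(z,A)$ the *state*.

A waiting player earns the flow $g(s)$ while $b_i>0$, and zero afterwards. Each move by a rival costs it $\Lambda(b_i,s)/N$, where $s$ is the share waiting just before that move. After its own move it receives zero. There is no discounting, and everyone must move by date $T$.

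**Assumption 1 (Regular RWoA).**

1. $g,q:[0,1]\to(0,\infty)$ are Lipschitz, and $\rho=g/q$ is nonincreasing.
2. $\Lambda:[0,\infty)\times[0,1]\to(0,\infty)$ is continuously differentiable, with $\partial_b\Lambda<0$.
3. $T\min q\ge1$.

Part 1 expresses rival-enhanced waiting per unit of buffer. It holds for Bertrand sellers who share demand up to a capacity, so that $q(s)=\min\{D/s,\bar q\}$, earn margin $m$ on vintage stock, and break even after repricing. In that case $\rho\equiv m$. Part 3 makes exhaustion the effective deadline, whereas Stańczak and Struski take the deadline in reduced form.

### 3.2 Public Protocols

Decisions are taken in rounds at dates $0,h,\dots,T$, where $h\le1$. In each round every player has one turn, at which it waits or moves if it has not moved already. Turns take no time. A player's *record* is the date of its move, or the fact that it has not yet moved.

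In a *public protocol*, each turn of a player $j$ is followed by a public report from a finite set. The report is drawn from a distribution that may depend in any way on earlier reports and on $j$'s record. The sequence of past reports is the *history* $H$, and it determines whose turn is next. Strategies depend on the history and on the player's own record.

Truthful reports give perfect monitoring. Constant reports give commitment to dates. The class also contains observation lags, random detection, false reports, monitoring of selected firms, and public lotteries.

An *$\varepsilon$-equilibrium* is a strategy profile with consistent beliefs (Kreps and Wilson, 1982) such that, at every information set, every continuation plan used with positive probability is within $\varepsilon$ of optimal. For $\varepsilon=0$ this is sequential equilibrium, which exists because the game is finite.

### 3.3 The Buffer Schedule

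Let $k(b,s)=\Lambda(b,s)/\rho(s)$ be the penalty measured in units of buffer. Write $\wedge$ for minimum and $\vee$ for maximum. Order the buffers as $B_{(1)}\ge\dots\ge B_{(N)}$ and define
$$\Psi_n(d,\beta)=d\wedge\beta-\frac1N\,k\Big(\beta-d\wedge\beta,\frac nN\Big),\qquad \zeta_0=\infty,\qquad \zeta_n=\Psi_n(\zeta_{n-1},B_{(n)}).\tag{1}$$
The schedule has the player with the $n$th largest buffer move at clock $\zeta_n$. This is one penalty's worth of rent before the next move or its own exhaustion, whichever comes first.

**Assumption 2 (Sufficient buffers).** $\zeta_N\ge0$.

This is the counterpart of the mass condition in the bilateral game. It holds, for example, if every buffer is at least $\bar k=\max_s k(0,s)$. The scheduled waiting share, in clock time and in calendar time, is given by
$$\sigma(z)=\frac{\#\{n\ge1:\zeta_n>z\}}N,\qquad \int_0^{z^\star(t)}\frac{du}{q(\sigma(u))}=t,\qquad s^\star(t)=\sigma(z^\star(t)).\tag{2}$$

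## 4. Early Moves and Late Waiting

Fix a public protocol and an $\varepsilon$-equilibrium, and impose Assumption 1. Put
$$\delta=h+\varepsilon+\sqrt{\log(N/h)/N}.$$
Positive constants $c,C$ depend only on $(g,q,\Lambda,T)$ and may change from line to line. We take $\delta$ small, which makes $N$ large.

All arguments of $k$ below lie in a fixed compact set, on which $k$ and $-\partial_bk$ lie in $[c,C]$. Consequently $\Psi_n$ is nondecreasing in both arguments, and
$$\Psi_n(d+u,\beta+u)=\Psi_n(d,\beta)+u,\qquad \frac cN\le d\wedge\beta-\Psi_n(d,\beta)\le\frac{\bar k}N.\tag{3}$$

### 4.1 The Buffer Index

Given $v\ge0$ and a set $A$ of $n$ players, list the numbers $B_j\vee v$, $j\in A$, as $\beta_1\ge\dots\ge\beta_n$. Set
$$d_0=\infty,\qquad d_l=\Psi_l(d_{l-1},\beta_l),\qquad D_v(A)=v\wedge d_n .$$
Thus $D_v(A)$ is the first scheduled move, capped at $v$, when all smaller buffers are raised to $v$.

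**Lemma 1 (Comparison).** *Let $s=|A|/N$ and $0\le v<w$.*

*(a) $D_v(A)\ge v-\bar ks$, and $D_v(A)$ is nondecreasing in each member's buffer.*

*(b) If $j\in A$ and $D'=D_v(A\setminus\{j\})$, then $|D'-D_v(A)|\le C/N$ and $D'-D_v(A)\le k(v-D',s)/N$. The latter is an equality if $B_j\le v$.*

*(c) If $uN$ members of $A$ have buffers at most $v$, then $cu(w-v)\le D_w(A)-D_v(A)\le w-v$.*

*(d) If at most $uN$ members have buffers below $w$, and $D_v(A)<v-\bar ku$, then $D_w(A)-D_v(A)\le Cu(w-v)$.*

The proof is in Appendix A.1. Throughout Sections 4 and 5, comparisons of players' buffers refer to initial buffers.

For $\theta\in[0,1]$, the *buffer index* is
$$Y_\theta(z,A)=\rho(s)\,[D_{\theta\vee z}(A)-z].$$
It is nondecreasing in $\theta$, and
$$-Cs\le Y_\theta\le\rho(0)(\theta-z)^+ .\tag{4}$$
Let $X_\theta$ be the cumulative payoff of a fictitious player with initial buffer $\theta$ who never moves, pays the penalty at every move, and is not counted in $s$. While a real player with $B_i\le\theta$ waits, its payoff increments are at most those of $X_\theta$.

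**Lemma 2 (Accounting).** *Between consecutive rounds, $Y_\theta$ falls by an amount in $[0,Ch]$. The sum $X_\theta+Y_\theta$ does not rise there, and it is constant while $z\le\theta$.*

*When $j$ moves, $Y_\theta$ changes by at most $C/N$, to $Y'_\theta$ say. The sum $X_\theta+Y_\theta$ changes by at most $pY'_\theta/N$ for some $p\in[c,C]$, with equality if $B_j\le\theta$.*

*Proof.* Between rounds, while $z<\theta$, $X_\theta$ rises and $Y_\theta$ falls at rate $g(s)$. Afterwards $X_\theta$ is constant, and $D_z(A)-z$ is nonincreasing and 1-Lipschitz in $z$ by Lemma 1(c).

At a move, put $v=\theta\vee z$. Lemma 1(b) bounds the change in $Y_\theta$. It also bounds the change in $X_\theta+Y_\theta$ by
$$\big[\rho(s-\tfrac1N)-\rho(s)\big](D'-z)+\tfrac1N\big[\Lambda(v-D',s)-\Lambda(v-z,s)\big],$$
with equality if $B_j\le\theta$. By Assumption 1, this is $(D'-z)/N$ times a number in $[c,C]$. ∎

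### 4.2 Beliefs

Let $\Theta=\{0,B_1,\dots,B_N\}$. Let $W_\theta$ and $V_\theta$ be the numbers of waiting players with $B_j<\theta$ and with $B_j\le\theta$, each divided by $N$.

**Lemma 3 (Accuracy).** *Each feasible history $H$ carries a distribution of records, equal to the true conditional distribution if $H$ is on the equilibrium path, with the following property. Write $\hat f(H)$ for the mean of $f$ under it. Call a play* accurate *if, before every turn from its starting point onward,*
$$|f-\hat f(H)|\le e:=C_0\delta\qquad\text{for all }f\in\{Y_\theta,W_\theta,V_\theta:\theta\in\Theta\}.$$
*For a large enough constant $C_0$, play is accurate with probability at least $1-\delta$. This holds for equilibrium play from any on-path history. It also holds from any information set of any player, under that player's beliefs and any of its continuation plans.*

The proof is in Appendix A.2. We enlarge $C_0$ so that $Y_\theta$ falls by at most $e$ between consecutive rounds.

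### 4.3 Two Deviation Arguments

**Proposition 1 (No early moves).** *If player $i$ moves with positive probability at $H$, then $\hat Y_{B_i}(H)\le C\sqrt\delta$.*

*Proof.* Split $(0,1]$ into $\lceil\delta^{-1/2}\rceil$ bands of width at most $\sqrt\delta$, numbered from the top. Put $a_l=K_1\sqrt\delta+lK_2e$, with large constants $K_1,K_2$. We show by induction that a player $i$ in band $l$ moves only if $\hat Y_{B_i}\le a_l$. This suffices, since every $a_l$ is at most $C\sqrt\delta$.

Let $i$ be in band $l$, let $\theta$ be the largest buffer in that band, and suppose $\hat Y_{B_i}(H)>a_l$. Then $\hat Y_\theta(H)>a_l$. By induction and monotonicity, a rival with $B_j>\theta$ moves only if $\hat Y_\theta\le a_{l-1}$. For $l=1$ there is no such rival.

Consider the plan of waiting until the first own turn at which $\hat Y_\theta\le a_{l-1}+3e$. It is feasible because $Y_\theta\le0$ at date $T$. On an accurate play, $Y_\theta>a_{l-1}+2e$ whenever $i$ chooses to wait. We claim that
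$$Y_\theta>a_{l-1}+e$$
until $i$'s next turn. Only one interval between rounds intervenes, and it lowers $Y_\theta$ by at most $e$. While the inequality holds we have $\hat Y_\theta>a_{l-1}$, so only rivals with $B_j\le\theta$ move. Their moves raise $Y_\theta$, by Lemma 1(b) and the monotonicity of $\rho$. This proves the claim.

If $K_1\ge\rho(0)$, then (4) gives $z<\theta-\sqrt\delta\le B_i$ until $i$ moves. So $i$ earns the same flow as $X_\theta$, and each penalty exceeds that of $X_\theta$ by at most $C\sqrt\delta/N$. By Lemma 2, each move raises $X_\theta+Y_\theta$ by at least $cK_1\sqrt\delta/N$. For large $K_1$ this covers the excess. Hence $i$ earns at least the total fall in $Y_\theta$, which is at least
$$(a_l-e)-(a_{l-1}+4e)=(K_2-5)e .$$
Inaccurate plays cost at most $C\delta$ in expectation. For large $K_2$ the plan therefore yields more than $\varepsilon$, whereas moving yields zero. ∎

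On an accurate equilibrium play it follows that, for every $\theta\in[0,1]$,
$$Y_\theta\le C\sqrt\delta\quad\text{just before and just after each move by a player with }B_j\ge\theta.\tag{5}$$

Call an on-path history at the start of a round, and the round itself, *quiet* if the expected number of moves in that round is at most $\sqrt\delta N$. There are only $N$ moves. So, from any on-path history, the expected number of subsequent rounds that are not quiet is at most $\delta^{-1/2}$.

**Proposition 2 (No late waiting).** *At every quiet history, $\hat Y_0\ge-C\delta^{1/4}$.*

*Proof.* We examine the quiet history at which the market is latest, and find a group whose members cannot all break even. Put
$$U_\theta=Y_\theta+KW_\theta^2,\quad \hat U_\theta=\hat Y_\theta+K\hat W_\theta^2,\quad \eta=K_3\delta^{1/4},\quad \mu=c_1\eta,\quad \omega=C_1\mu .$$
The constants $C_1$ and $K$ are fixed in Steps 1 and 2. We then take $c_1$ small, so that in particular $\mu,\omega\le\eta$, and finally $K_3$ large. The constants $C_1,K,c,C$ do not depend on $c_1$ or $K_3$.

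Let $M$ be the maximum of $-\hat U_\theta(H)+\omega\theta$ over quiet $H$ and $\theta\in\Theta$. Since $W_0=0$, it suffices to prove $M<4\eta$. Suppose instead that $M\ge4\eta$, attained at $(H,\theta_0)$. Hats refer to this $H$ unless stated otherwise.

*Step 1: choosing the group.* We have $\hat Y_{\theta_0}\le-3\eta$. By (4), the expected waiting share is at least $\mu$ when $c_1$ is small. Let $\theta$ be the least element of $\Theta$ with $\theta\ge\theta_0$ and $\hat V_\theta\ge\mu$. We claim
$$-\hat U_\theta+\omega\theta\ge M-K\mu^2-2e.\tag{6}$$
This is immediate if $\theta=\theta_0$. Otherwise $\hat W_\theta<\mu$. Take the state at $H$ on any accurate play. There $W_\theta\le2\mu$ and $Y_{\theta_0}\le-2\eta$. For small $c_1$, Lemma 1(d) applies with $u=2\mu$, $v=\theta_0\vee z$ and $w=\theta\vee z$, unless $v=w$. In either case
$$Y_\theta-Y_{\theta_0}\le C_1\mu(\theta-\theta_0)=\omega(\theta-\theta_0),$$
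which gives (6). By (6), $Y_\theta\le-2\eta$ at $H$ on accurate plays.

*Step 2: a bound along each play.* Fix an accurate play from $H$ and a later state, marked by primes. Suppose $uN$ players have moved since $H$, of whom $wN$ have buffers below $\theta$.

The index $Y_\theta$ starts negative and does not rise between rounds. It satisfies (5) after moves by players with $B_j\ge\theta$, and it rises by at most $C/N$ at other moves. It has therefore never exceeded $C\sqrt\delta+Cw$. By Lemma 2, the upward jumps of $X_\theta+Y_\theta$ sum to at most $C\sqrt\delta+Cw^2$. Since $w^2\le W_\theta^2-W_\theta'^2$, we can fix $K$ so that this is at most $C\sqrt\delta+K(W_\theta^2-W_\theta'^2)$.

Each of the first $\lfloor c\eta N\rfloor$ moves leaves $Y_\theta\le-\eta$, and so lowers $X_\theta+Y_\theta$ by at least $c\eta/N$. Hence
$$X'_\theta-X_\theta\le U_\theta-U'_\theta+C\sqrt\delta-c\eta\,(u\wedge\eta).\tag{7}$$

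Let $j$ be waiting at $H$ with $B_j\le\theta$, and let $u_jN$ players move between $H$ and $j$'s move. Apply (7) at the last quiet history before that move, which may be $H$ itself. By (6) and the definition of $M$, we have $U_\theta-U'_\theta\le K\mu^2+C\delta$.

After that history, $j$ pays at least $c/N$ for each rival move. It earns flows of at most $ChL$, where $L$ is the number of rounds after $H$ that are not quiet. Its payoff $\Pi_j$ from $H$ onward thus satisfies
$$\Pi_j\le K\mu^2+C\sqrt\delta+ChL-c\eta\,(u_j\wedge\eta).\tag{8}$$

*Step 3: averaging.* Sum (8) over the $NV_\theta$ members of the group. On accurate plays $\hat V_\theta/2\le V_\theta\le2\hat V_\theta$. The integers $u_jN$ are distinct, so $N^{-1}\sum_j(u_j\wedge\eta)\ge c\mu\hat V_\theta$. Also $h\,\mathbb E[L\mid H]\le\sqrt\delta$. Inaccurate plays contribute at most $C\delta\le C\sqrt\delta\,\hat V_\theta$. Therefore
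$$\frac1N\,\mathbb E\Big[\sum_j\Pi_j\Bigm|H\Big]\le\hat V_\theta\,\big(2K\mu^2+C\sqrt\delta-c\eta\mu\big).$$

On the other hand, each member expects at least $-\varepsilon$ from its turn in the current round onward, because it could move. Before that turn it pays at most $C$ times the share moving in the round. Since the round is quiet and $V_\theta\le2\hat V_\theta$ on accurate plays, the left side is at least $-C\sqrt\delta\,\hat V_\theta$. Thus
$$cc_1\eta^2\le2Kc_1^2\eta^2+C\sqrt\delta .$$
This is false for small $c_1$ and large $K_3$. ∎

## 5. The Aggregate Adjustment Path

### 5.1 Public Monitoring

**Theorem 1 (One path for all public protocols).** *Under Assumption 1 there is a constant $C$, depending only on $(g,q,\Lambda,T)$, with the following property. For all $N$ and $h$, every buffer profile satisfying Assumption 2, every public protocol, and every $\varepsilon$-equilibrium,*
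$$\mathbb E\sup_{0\le t\le T}|s(t)-s^\star(t)|\le C\left(h+\varepsilon+\sqrt{\frac{\log(N/h)}N}\right)^{1/8}.$$

*Proof.* The bound is trivial unless $\delta$ is small. Put $\gamma=\delta^{1/8}$. By Lemma 3 and Markov's inequality, with probability at least $1-2\gamma^2$ play is accurate and at most $\delta^{-3/4}$ rounds are not quiet. Fix such a play.

Call the initial state and the states at quiet histories *anchors*. Every state is reached within $C\gamma^2$ units of clock time after the most recent anchor. By Assumption 2 and Proposition 2, every anchor $(z_0,A_0)$ satisfies
$$D_{z_0}(A_0)\ge z_0-C\gamma^2.\tag{9}$$
By (3), $\zeta_n\le\zeta_{n-1}-c/N$ and $\zeta_n<B_{(n)}$. In particular,
$$0\le\sigma(z)-\sigma(z+u)\le Cu+1/N\qquad(u\ge0).\tag{10}$$

*Step 1: $s\le\sigma(z)+C\gamma$ at every state.* At an anchor put $n=|A_0|$ and $n_0=N\sigma(z_0)$, and suppose $n>n_0$. Replacing $A_0$ by the $n$ players with the largest buffers can only raise $D_{z_0}$. For those players, the first $n_0$ terms of the recursion are $\zeta_1,\dots,\zeta_{n_0}$. The next term is at most $z_0$, because either it equals $\zeta_{n_0+1}$ or $\beta_{n_0+1}=z_0$. Each further step subtracts at least $c/N$. So (9) gives $n-n_0\le C\gamma^2N$. The claim at other states follows from (10), since $s$ never rises.

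*Step 2: sorting.* If $j$ moves from the state $(z,A)$ and $B_j\ge z+\gamma$, then
$$\#\{i\in A:B_i\le B_j-\gamma\}\le C\gamma N.\tag{11}$$
To see this, put $\theta=B_j$ and let $(z_0,A_0)$ be the most recent anchor. Consider the first move after it by a player with buffer at least $\theta$. All earlier moves raise $D_\theta$, by Lemma 1(b). Applying (5) at that move gives $D_\theta(A_0)\le z_0+C\gamma^2$. By (9) and monotonicity, $D_{\theta-\gamma}(A_0)\ge z_0-C\gamma^2$. Lemma 1(c) now gives (11) for $A_0$, and hence for $A$.

*Step 3: $s\ge\sigma(z)-C\gamma$ at every state.* Fix $(z,A)$ and a large constant $K_4$. If no player with buffer above $z+(K_4+1)\gamma$ has moved, then $s\ge\sigma(z+(K_4+1)\gamma)$ and (10) finishes the step.

Otherwise, consider the last move so far by a player $j$ with $B_j>z+K_4\gamma$. Let $(z',A')$ be the state just before it, and let $n'=|A'|$. Let $\theta$ be the largest buffer among those who have moved up to and including $j$. Then $\theta>z+(K_4+1)\gamma$. Apply (11) at the move of a player with buffer $\theta$. It shows that the number $r$ of members of $A'$ with buffers above $\theta-\gamma$ satisfies $r\ge n'-C\gamma N$, with $C$ independent of $K_4$. None of them moves after $j$ and before the state $(z,A)$, so
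$$|A|\ge n'-1-C\gamma N.\tag{12}$$

The set $A'$ contains everyone with buffer above $\theta$. Hence, for $l\le r$, its $l$th largest buffer is at least $B_{(l)}-\gamma$. By monotonicity and (3),
$$D_{B_j}(A')\ge B_j\wedge(\zeta_r-\gamma)-C\gamma\ge B_j\wedge(\zeta_{n'}-\gamma)-C\gamma .$$
By (5), the left side is at most $z+\gamma$. Choosing $K_4=C+1$ gives $\zeta_{n'}\le z+(K_4+1)\gamma$. Thus $n'\ge N\sigma(z+(K_4+1)\gamma)$, and (10) and (12) complete the step.

*Step 4: calendar time.* We have shown that $|s(t)-\sigma(z(t))|\le C\gamma$. The derivative of $t\mapsto\int_0^{z(t)}du/q(\sigma(u))$ is therefore $1+O(\gamma)$. Comparison with (2) gives $|z(t)-z^\star(t)|\le C\gamma$, and (10) gives $|s(t)-s^\star(t)|\le C\gamma$. The excluded plays have probability at most $2\gamma^2$. ∎

By (10), adjustment has no rush in the limit, even when all buffers are equal and all moves are observed. With equal buffers, (1) is the Euler scheme for $db/ds=k(b,s)$ with $b(0)=0$. Once adjustment begins, the limiting path therefore solves
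$$-\dot s=\frac{g(s)}{\Lambda(b,s)},\qquad \dot b=-q(s),$$
and $s$ and $b$ reach zero together. The first equation is the many-player form of the bilateral indifference condition. The second is the feedback from aggregate adjustment to the buffer.

### 5.2 Committed Dates in Continuous Time

**Corollary 1.** *Under Assumptions 1 and 2, let the $N$ players commit independently to dates in $(0,T]$, with random priority at ties. Every Nash equilibrium, symmetric or not, satisfies $\mathbb E\sup_t|s(t)-s^\star(t)|\le C(N^{-1}\log N)^{1/16}$.*

*Proof.* Take $N$ large and $h=T/N$, and consider a cell $(t-h,t]$ of the grid. Suppose a date $t'$ in the cell is optimal for some player. Moving just after $t-h$ instead forgoes at most $Ch$ in flow. It avoids the penalties from rivals in $(t-h,t')$ and, in expectation, half of those at $t'$. So the expected share of rivals in $(t-h,t']$ is at most $Ch$. Taking the supremum over such $t'$ shows that the expected share of all players in the cell is at most $C/N$.

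Round all dates up to the grid and fix an order of turns. This changes the clock, and the expected payoff of every date, by $O(1/N)$. Complete each strategy optimally at dates it never reaches. The result is an $O(1/N)$-equilibrium of the protocol with constant reports. The waiting share at grid dates is unchanged, so Theorem 1 and (10) give the bound. ∎

## 6. Bertrand Pricing with Arbitrary Information

### 6.1 The Threshold

Let all firms have inventory $B_i=1$, unit margin $m$, and penalty $\Lambda(b,s)=\mathcal L(b)$, where $\mathcal L$ is positive and continuously differentiable with $\mathcal L'<0$. Take $q\equiv1$, $g\equiv m$, and $T=1$. The same game describes any depletion rate $q$, with $g=mq$, if rounds are held at fixed inventory levels. Put
$$x(t)=\int_0^{1-t}\frac{m\,db}{\mathcal L(b)},\qquad s^\circ(t)=1\wedge x(t),$$
and impose the mass condition $x(0)>1$. Then $s^\circ$ is the limit of the schedule $s^\star$.

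Define $b(y)$ by $\int_0^{b(y)}m\,db/\mathcal L(b)=y$, and let
$$\lambda(y)=\mathcal L(b(y)),\qquad \kappa(y)=-\frac{\lambda'(y)}{\lambda(y)}=\frac{|\mathcal L'(b(y))|}m,\qquad \Gamma(y)=\tfrac12\kappa(y)\,y(1-y^2).$$
Along $s^\circ$, each firm earns $m(1-b(1))$.

A *general protocol* is any finite extensive form with perfect recall that has these rounds and payoffs. Each firm knows the date and has one turn per round. The order of turns may be random and hidden. There may be arbitrary private signals about past play, messages between firms, and mediators.

**Theorem 2 (The limit of robustness).** *In this setting, let $N\to\infty$ and $h\to0$.*

*(i) Suppose $\Gamma<1$ almost everywhere on $(0,1)$. Along any sequence of general protocols and $\varepsilon$-Nash equilibria with $\varepsilon\to0$, we have $\mathbb E\sup_t|s(t)-s^\circ(t)|\to0$.*

*(ii) Suppose $\Gamma(y)>1$ for some $y\in(0,1)$. There are mediated protocols and $\varepsilon$-equilibria, with $\varepsilon=O(h+1/N)$, along which $s$ converges in distribution to a nondegenerate random path. Each firm's expected payoff converges to a limit strictly above $m(1-b(1))$.*

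Stańczak and Struski use $\mathcal L(b)=L_0+c_0(Q-b)^+$. For $Q>1$ this is linear on the relevant range, and $\kappa\equiv c_0/m$. The maximum of $y(1-y^2)$ on $[0,1]$ is $2/(3\sqrt3)$, attained at one point. So part (i) applies when
$$c_0\le3\sqrt3\,m,$$
and part (ii) applies otherwise. Both cases are compatible with the mass condition, which holds when $L_0$ and $Q-1$ are small.

### 6.2 Two Moment Conditions

Label a firm that moves at date $t$ by $x_i=x(t)$, so later moves have smaller labels. Let $S_N$ be the empirical distribution function of the labels. For a random distribution function $S$ on $[0,x(0)]$, define
$$J(y)=\int_0^y\mathbb ES,\qquad G(y)=J(y)-\tfrac12\mathbb E[S(y)^2],\qquad P(y)=\tfrac12y^2-J(y),$$
$$R(y)=\int_{[0,y]}\lambda\,dG=\lambda(y)G(y)-\int_0^y\lambda'G,\qquad \nu(y)=\mathbb E\Big[\tfrac12S(y)^2-\int_{[0,y]}u\,dS(u)\Big].$$
Integration by parts gives
$$\nu+P=\tfrac12\mathbb E[(S(y)-y)^2],\qquad G+\nu=yP'-2P\ \text{ a.e.},\tag{13}$$
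and solving the equation for $R$ gives
$$G(y)=\frac{R(y)}{\lambda(y)}+\int_0^y\frac{\lambda'R}{\lambda^2}.\tag{14}$$

**Lemma 4 (Necessary conditions).** *Let $S$ be a limit in distribution of $S_N$ along $\varepsilon$-Nash equilibria of general protocols, with $h,\varepsilon,1/N\to0$. Then $R\ge0$ on $[0,x(0))$, and $\nu$ is nonnegative and nondecreasing on $[0,\infty)$.*

*Proof.* Write $R_N,\nu_N$ for the functions built from $S_N$.

*Moving earlier.* Fix $y<x(0)$, and let $t$ be the last grid date with $x(t)>y$. Each firm can follow its strategy but move at $t$ at the latest. The average expected payoff forgone by this deviation is at least $-\varepsilon$.

The firms affected are those with $x_i\le y$. Their forgone flows, summed and divided by $N$, equal $\int_0^y\lambda S_N+O(h)$. Their penalties after date $t$, summed and divided by $N$, equal $\int_{[0,y]}\lambda\,d(S_N^2/2)+O(1/N)$. Any penalties avoided at date $t$ only favor the deviation. Hence $R_N(y)\ge-o(1)$.

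*Moving later.* Fix an interval $I$ of labels. Firm $i$ privately draws an independent grid date $\tau\le1$ with
$$\Pr(\tau>t)=\mathcal L(1)/\mathcal L(1-t)\qquad\text{for grid dates }t<1.$$
Whenever its strategy calls for a move at a date $t$ with $x(t)\in I$, it moves at $t\vee\tau$ instead. Its expected extra flow is $\mathcal L(1)x(t)+O(h)$.

Until it moves, play coincides with the play in which it waits to the end, and that play is independent of $\tau$. A rival who moves at $t'$ in that play costs it $\mathcal L(1-t')/N$ with probability at most $\mathcal L(1)/\mathcal L(1-t')+O(h)$. Each remaining rival thus costs at most $(\mathcal L(1)+O(h))/N$, however the rivals react.

Let $r_iN$ rivals be waiting when $i$ moves in equilibrium. We have shown that
$$\mathbb E[(r_i-x_i)\mathbf 1\{x_i\in I\}]\ge-C(\varepsilon+h).$$
The average of the left side over $i$ is the increment of $\nu_N$ over $I$, up to $O(1/N)$.

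The first two moments of $S_N(y)$ converge to those of $S(y)$ for all but countably many $y$. Both inequalities pass to the limit at those points, and they extend to all $y$ by right continuity. ∎

### 6.3 Proof of Theorem 2(i)

By compactness, it suffices to show that every limit $S$ in Lemma 4 is almost surely uniform on $[0,1]$. Uniform convergence then follows because the paths are monotone and $s^\circ$ is continuous.

For $y>1$,
$$0\le\nu(\infty)-\nu(y)\le-(y-1)\,\mathbb E[1-S(y)].$$
So $S(1)=1$ almost surely, and (13) gives $P(1)=-\nu(1)\le0$.

Next consider $y\in(0,1]$. From $R\ge0$, $\lambda'<0$, and $G\le J$ we obtain $G(y)\ge-CyJ(y)$. By Jensen's inequality, almost everywhere,
$$J'(y)^2\le\mathbb E[S(y)^2]=2(J-G)\le2J(y)(1+Cy).$$
Integration yields $2J(y)\le y^2(1+Cy)$. Therefore
$$P(y)\ge-Cy^3,\qquad -Cy^3\le G(y)\le Cy^2,\qquad 0\le R(y)\le Cy^2.\tag{15}$$

By (13), $(P/y^2)'=(G+\nu)/y^3$. Integrate over $[y_0,1]$ and let $y_0\downarrow0$. By (15), the integrand is bounded below and $\liminf P(y_0)/y_0^2\ge0$. Then substitute (14) and exchange the order of integration, which (15) permits. The result is
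$$0\ge P(1)\ge\int_0^1\frac{G+\nu}{y^3}\,dy=\int_0^1\frac{R\,(1-\Gamma)}{\lambda y^3}\,dy+\int_0^1\frac{\nu}{y^3}\,dy .$$
Both integrands on the right are nonnegative. Hence $P(1)=0$ and $R=\nu=0$ almost everywhere on $[0,1]$. By (14), $G=0$ almost everywhere, so $P\equiv0$ on $[0,1]$. The first identity in (13) gives $S(y)=y$ almost surely for almost every $y$. ∎

### 6.4 Proof of Theorem 2(ii)

*Step 1: a perturbation.* Choose $0<y_0<y_1<1$ with $\Gamma>1$ on $[y_0,y_1]$. Make the interval so short that $\kappa(u)u(1-u^2/y^2)<2$ whenever $y_0\le u\le y\le y_1$. Let $R_1$ be smooth, positive on $(y_0,y_1)$, and zero elsewhere. Define $G_1$ from $R_1$ by (14), and put
$$\psi(y)=\int_0^y\frac{G_1(u)}{u^3}\,du=\int_0^y\frac{R_1(u)}{\lambda(u)u^3}\Big[1-\tfrac12\kappa(u)u\Big(1-\frac{u^2}{y^2}\Big)\Big]du .$$
Then $\psi>0$ on $(y_0,y_1]$ and $\psi(1)<0$. Beyond $y_1$, $G_1$ is a negative constant. So $\psi$ has a unique zero $y_2\in(y_1,1)$, and $\psi'(y_2)<0$.

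Set $\varphi=y^2\psi$ up to a point $y_3$ slightly below $y_2$, where $\varphi>0>\varphi'$. Continue with the convex parabola that matches this value and slope and has minimum zero. Set $\varphi=0$ after that minimum. The minimum occurs at $y_3+2\varphi(y_3)/|\varphi'(y_3)|$, which is below 1 if $y_3$ is close to $y_2$. Thus $\varphi\ge0$ has support in $(0,1)$ and a Lipschitz derivative. These properties imply $\varphi'^2\le C\varphi$.

*Step 2: two aggregate paths.* For small $\alpha>0$, define on $[0,1]$
$$S_\pm(y)=y-\alpha\varphi'(y)\pm\xi(y),\qquad \xi=\sqrt{2\alpha\varphi-\alpha^2\varphi'^2}.$$
We have $\xi^2\ge\alpha\varphi$. Almost everywhere on $\{\varphi>0\}$, $\xi'=\alpha\varphi'(1-\alpha\varphi'')/\xi=O(\sqrt\alpha)$. Fix $\alpha$ so that $S_\pm$ are distribution functions on $[0,1]$ with densities in $[\frac12,2]$.

Let $S$ equal each of them with probability one half. On $[0,1]$ we then have $P=\alpha\varphi$, and (13) gives
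$$\nu\equiv0,\qquad G=\alpha(y\varphi'-2\varphi).$$
On $[0,y_3]$, $G=\alpha G_1$, and hence $R=\alpha R_1\ge0$. Along the parabola, $R'=\alpha\lambda(y\varphi''-\varphi')>0$. Afterwards $R$ does not fall. Thus $R\ge0$ everywhere and $R(1)>0$.

*Step 3: the mediator.* The order of turns is fixed. The mediator secretly draws $S$, and then draws labels $x_i$ independently from $S$. At each turn it privately tells firm $i$ to wait if $x(t)>x_i$ and to move otherwise. Firms observe nothing else.

If a firm ignores an instruction to move at date $t$, it receives no further messages. The mediator then redraws all labels below $y=x(t)$, independently and uniformly on $[0,y]$, without announcing this. Every message sequence that an obedient firm can receive has positive probability on the equilibrium path, so Bayes' rule determines its beliefs. We show that obedience is optimal up to $O(h+1/N)$. Because the densities are bounded, rounding dates to the grid changes the conditional payoffs below by $O(h)$.

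Suppose a firm is told to move when $x(t)=y$. If $y=0$ it has no choice. Otherwise, $\nu\equiv0$ says that $\mathbb E[S(x_i)\mid x_i]=x_i$. The expected share of rivals with labels below $y$ is therefore $y+O(h+1/N)$. Waiting until a date with label $y'<y$ yields
$$\Big(1-\frac{y+O(h+1/N)}y\Big)\int_{y'}^y\lambda+O(h)=O(h+1/N).$$
Thus every plan is nearly optimal, both at that turn and after disobedience.

Suppose the firm is told to wait when $x(t)=y$. Continued obedience yields
$$\frac{R(y)}{\mathbb ES(y)}+O(h+1/N),$$
whose leading term is nonnegative. Any other plan consists of a date at which to move uninstructed and a rule for ignoring the instruction to move. By the two calculations, each part gains at most $O(h+1/N)$.

By the law of large numbers, $s(t)$ converges to the random path $S(x(t))$. Each firm's expected payoff converges to
$$R(x(0))=R(1)+m(1-b(1))>m(1-b(1)).\qquad∎$$

## 7. Conclusions

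Under our assumptions, a large RWoA market adjusts gradually without any commitment. Its path is determined by buffers, rents, and penalties, and is the same for every public protocol. With identical inventories and a constant margin, the prediction withstands arbitrary private information when $\Gamma<1$ almost everywhere. When $\Gamma>1$ somewhere, confidential instructions can raise profits, although no public protocol can. Theorem 1 therefore cannot be extended to all information structures.

Several questions remain. We do not claim that the exponent in Theorem 1 is optimal, and we have not treated discounting or profits after adjustment. Theorem 2 leaves open unequal buffers, the case in which $\Gamma\le1$ with equality on a set of positive measure, and whether the equilibria in part (ii) can be made exact.

## Appendix: Details for Section 4

### A.1 Proof of Lemma 1

Part (a) follows from (3) and the monotonicity of $\Psi_l$.

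For (b), suppose first that $B_j\le v$. Then $j$ can be listed last, with $\beta_n=v$. Hence $d_{n-1}\wedge v=D'$ and $D_v(A)=D'-k(v-D',s)/N$. If $B_j>v$, lowering it to $v$ weakly lowers $D_v(A)$ and leaves $D'$ unchanged. This gives the stated inequality.

It remains to show that $D_v(A)\le D'+C/N$. Let $j$ have position $r$, and use primes for the recursion without $j$. Then $d_r\le d_{r-1}=d'_{r-1}$. Subsequent steps use the same buffers at shares that differ by $1/N$. Each adds at most $C/N^2$ to the bound on $d_{l+1}-d'_l$.

For (c), raising $v$ to $w$ raises each $\beta_l$ by an amount in $[0,w-v]$. Use primes for the recursion at $w$, and put $E_l=w\wedge d'_l-v\wedge d_l$. By monotonicity and (3), $0\le E_l\le w-v$. In each of the last $uN$ steps, $\beta_l=v$ and $\beta'_l=w$. Since $\partial_bk\le-c$,
$$E_l\ge E_{l-1}+\frac cN\,(w-v-E_{l-1}).$$
Therefore $E_n\ge(w-v)[1-(1-c/N)^{uN}]$, which is at least a constant times $u(w-v)$.

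For (d), let $r$ members have buffers at least $w$. The two recursions agree through step $r$, and at most $uN$ steps remain. Thus $D_v(A)\ge v\wedge d_r-\bar ku$, and the hypothesis forces $d_r<v$. Both recursions then stay below $v$. Each remaining step has the form $d\mapsto d-k(\beta-d,l/N)/N$, whose slope in $d$ lies in $[0,1]$. It raises the gap by at most $C(w-v)/N$. ∎

### A.2 Proof of Lemma 3

The first part is the standard independence property of consistent beliefs; compare Fudenberg and Tirole (1991). Under a completely mixed profile, the joint probability of $H$ and a profile of records is a product over players. The factor for $j$ collects its action probabilities and the probabilities of the reports after its turns. It depends only on $H$ and $j$'s record, so records are independent given $H$.

Take a subsequence of the profiles defining consistency along which all these conditional marginals converge, to $\pi_j(\cdot\mid H)$. Assign $\prod_j\pi_j(\cdot\mid H)$ to $H$. On the equilibrium path this is the true conditional distribution. At any information set, player $i$'s belief is $\prod_{j\ne i}\pi_j(\cdot\mid H)$.

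A turn of $j$ updates only $\pi_j$. Whenever the report has positive probability under $\pi_j$ and $j$'s strategy, the update is Bayes' rule and involves no other strategy. Consequently, under any continuation plan of $i$, the rivals' records have law $\prod_{j\ne i}\pi_j(\cdot\mid H')$ conditional on any later history $H'$ reached and on $i$'s record.

Changing one record changes $A$ by at most one member and $z$ by at most $C/N$. By Lemma 1(b) and (c), it changes each function $f$ in the lemma by at most $C/N$. In particular, fixing $i$'s record shifts the mean of $f$ by at most $C/N$.

McDiarmid's (1989) inequality states that a function of $n$ independent variables, which changes by at most $\ell$ when one variable changes, deviates from its mean by more than $u$ with probability at most $2\exp(-2u^2/(n\ell^2))$. There are $3|\Theta|\le3(N+1)$ functions and $N(T/h+1)$ turns. For large $C_0$, the probability of an inaccurate play is therefore at most
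$$\frac{CN^2}h\exp(-cC_0^2N\delta^2)\le\frac{CN^2}h\Big(\frac hN\Big)^{cC_0^2}\le h\le\delta.\qquad∎$$
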